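# Sharp Mixing Rates for Constrained Riemannian Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Kook, Lee, Shen and Vempala bounded the warm-start mixing time of Constrained Riemannian Hamiltonian Monte Carlo (CRHMC) on a $k$-dimensional polytope with $m$ inequalities. Their bounds are $\widetilde O(mk^{7/6})$ for the exact flow and $\widetilde O(mk^3)$ for the implicit midpoint method. We prove $\widetilde O(m^{3/4}k^{1/2})$ for the same midpoint algorithm, by using its momentum.

With random durations, the exact flow needs only $\widetilde O(k)$ iterations and total time $\widetilde O(\sqrt{mk})$, for every smooth logconcave density. Both bounds are optimal up to logarithms. For exponential densities, an explicit high-order discretization mixes in $\widetilde O(\sqrt{mk})$ steps, where the best previous log-barrier sampler takes $\widetilde O(m)$. No bound depends on a condition number.

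## 1 Introduction

**CRHMC is Fast in Practice.** CRHMC [1] follows Hamiltonian trajectories in the metric of the logarithmic barrier. On metabolic networks and linear programs it needs a sublinear number of steps per effective sample. Its guarantee is much weaker, and does not cover the momentum used by the implementation.

**Problem Description.** We want to sample from
$$\pi\propto e^{-f}\quad\text{on}\quad\{x\in\mathbb R^n: A'x\ge b',\ Ax=0\},$$
a polytope of dimension $k$ with $m$ inequalities, where $f$ is convex. For linear $f$ and a $\Lambda$-warm start, the mixing theorems of [1, Appendix D], which rest on [2], give total variation error $\epsilon$ after

- $O(mk^{7/6}\log^2\frac\Lambda\epsilon)$ iterations of the exact flow, or
- $O(mk^3\log^3\frac\Lambda\epsilon)$ iterations of the midpoint method.

**The Challenges of a Sharper Analysis.** The Poincaré constant in the log-barrier metric can be of order $m$, and arguments that treat the sampler as a diffusion pay this factor. Lee and Vempala [3] obtained $\widetilde O(mk^{2/3})$ for the exact flow and uniform targets. Gu, Shi, Tian and Yang [7] recently reached $\widetilde O(m)$ for uniform targets with a proximal sampler. Smaller powers of $m$ have come from changing the barrier: $\widetilde O(m^{1/3}k^{4/3})$ for exact RHMC [4], and $\widetilde O(k^2)$ for weighted Dikin walks [5, 6].

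Momentum can beat diffusion, but the known proofs need almost nonnegative curvature [9, 10] or a potential that is strongly convex relative to the metric [11]. Neither is available here.

**Question.** *Can CRHMC, with the plain logarithmic barrier, mix faster than its Poincaré constant allows a diffusion to?*

**Our Solution: The Volumetric Barrier as a Test Function.** It can, when $m\gg k$. The table omits logarithms.

| Version of CRHMC | Bound in [1, 2] | This paper |
|---|---|---|
| Midpoint, no momentum | $mk^3$ | $mk^{1/2}$ |
| Midpoint, with momentum | none | $m^{3/4}k^{1/2}$ |
| Exact flow | $mk^{7/6}$ (fixed duration) | $k$ (random duration), optimal |
| Explicit Taylor steps | none | $\sqrt{mk}$ |

A Taylor step costs $\widetilde O(mk^{\omega-1})$ operations, like an iteration of [7]. The last row therefore improves on both $\widetilde O(m)$ and $\widetilde O(k^2)$ when $k\ll m\ll k^3$, and matches the former when $m=O(k)$. Unlike [7], we need a warm start. We do not claim that the midpoint bounds are tight.

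The main new ingredient is Lemma 5(b). A trajectory loses its direction because the metric changes along it. That change is dominated by the Hessian of Vaidya's volumetric barrier [14]. An integration by parts bounds this Hessian, on average, by the oscillation of the volumetric barrier, which is $\widetilde O(k)$ regardless of $m$.

Several other ideas are borrowed. The modified norm in Section 3.3 is that of Dolbeault, Mouhot and Schmeiser [8]; see [12] for another discrete version and [13] for Metropolized momentum in Euclidean space. Lemma 5(a) starts from a Bochner-type identity that appears in [11], as does the formula for $B^2u$. Random durations follow [15], and the use of stationarity to control energy errors follows [16]. Our lower bound makes rigorous an energy obstruction discussed by Neal [17].

Section 2 defines the algorithms. Section 3 states and proves the mixing rates, deferring two integrator estimates to Section 4. Standard facts are collected in the Appendix.

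## 2 Algorithm: Constrained RHMC

### 2.1 Basics of CRHMC

By [1, Appendix D], in an orthonormal basis of the constrained space, the flow, the midpoint step and the filter of CRHMC are those of RHMC on a $k$-dimensional polytope. The momentum update and the sign flip are linear, so they also commute with this reduction. We therefore work on a bounded open polytope $\mathcal M=\{x\in\mathbb R^k:Ax>b\}$, where $A$ now has $m$ nonzero rows.

Let $s=Ax-b$ and $\phi=-\sum_i\log s_i$, and put
$$A_x=\mathrm{Diag}(s)^{-1}A,\quad g=\nabla^2\phi=A_x^\top A_x,\quad P=A_xg^{-1}A_x^\top,\quad \sigma=\mathrm{diag}\,P,\quad \psi=\tfrac12\log\det g.$$
Vectors and covectors at $x$ carry the norms $|w|^2=w^\top gw$ and $|p|^2=p^\top g^{-1}p$. We also write $|w|_\sigma^2=\sum_i\sigma_i(A_xw)_i^2\le|w|^2$. The formulas in the Appendix give
$$|w|_\sigma^2\le\nabla^2\psi[w,w]\le3|w|^2_\sigma,\qquad|\nabla\psi\cdot w|\le\sqrt k\,|w|_\sigma,\qquad\|g^{-1/2}Dg[w]g^{-1/2}\|_F\le2|w|_\sigma.\tag{2.1}$$

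For $z=(x,p)$ let $V=f+\psi$, $H(z)=V(x)+\frac12|p|^2$ and $v=g^{-1}p$. The Hamiltonian vector field is
$$\mathcal X(z)=\big(v,\ \tfrac12Dg[v,v]-\nabla V\big).$$
Its flow $\varphi_t$ exists for all time, because $H$ has compact sublevel sets. It preserves $\Pi\propto e^{-H}$, under which $x\sim\pi$ and $p\sim\mathcal N(0,g(x))$. Write $BF=\mathcal X\cdot\nabla F$ and $S(x,p)=(x,-p)$.

An iteration of **ideal CRHMC** draws a fresh $p\sim\mathcal N(0,g(x))$ and follows the flow for an independent exponential time $\tau$ of mean $h$.

### 2.2 Discretization

From now on, $f(x)=\alpha^\top x$ whenever an integrator is involved.

**Implicit Midpoint Method.** For $\zeta=(\bar x,w)$ define
$$\Xi_t(\zeta)=\Big(\bar x+tw,\ \ g(\bar x)w+\tfrac t2Dg(\bar x)[w,w]-t\nabla V(\bar x+tw)\Big).$$
The three-stage integrator of [1] solves $\Xi_{-h/2}(\zeta)=z$ and returns $\Phi_h(z)=\Xi_{h/2}(\zeta)=(x',p')$. As in [1, 2], we assume this equation is solved exactly. To make the step well defined, we admit only solutions with $h\|A_{\bar x}w\|_\infty<1/10$.

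In terms of $y=A_x(x'-x)$, the equation is
$$p=\tfrac h2\nabla V(x)+\tfrac1hA_x^\top\chi(y),\qquad\chi(y)=\frac{y(1+y)}{(1+y/2)^3}\ \text{ entrywise}.\tag{2.2}$$
Admissible solutions have $\|y\|_\infty<1/8$. Extend $\chi$ smoothly from $[-\frac18,\frac18]$ to $\mathbb R$, with $\frac12\le\chi'\le2$ and $\chi''$ compactly supported. The right side of (2.2) is then the gradient of a strongly convex function of $x'$, so $x'\mapsto p$ is a diffeomorphism of $\mathbb R^k$. In particular, there is at most one admissible solution.

The method is symplectic and reversible [20], and admissibility is invariant under reversal. Hence $S\Phi_h$ is a volume-preserving involution of its domain.

> **Algorithm 1 (discretized CRHMC with momentum [1]).** Start with $p\sim\mathcal N(0,g(x))$ and repeat:
> 1. Set $p\leftarrow\sqrt\beta\,p+\sqrt{1-\beta}\,p_0$ with a fresh $p_0\sim\mathcal N(0,g(x))$.
> 2. Move to $\Phi_h(z)$ with probability $\mathrm{acc}(z)=\min\{1,e^{H(z)-H(\Phi_hz)}\}$, taken to be $0$ if $\Phi_h(z)$ is undefined. Otherwise move to $Sz$.

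**Taylor Steps.** Let $\hat\varphi_t(z)$ be the degree-$J$ Taylor polynomial of $t\mapsto\varphi_t(z)$. *Taylor CRHMC* is ideal CRHMC with $\varphi_\tau$ replaced by steps $\hat\varphi_{h_0}$ and one final shorter step. There is no filter. If a step leaves $\mathcal M$, the iteration returns its starting point.

The coefficients are found successively by substituting truncated power series into $\mathcal X$. This takes one inversion of $g$ and $\mathrm{poly}(J)$ matrix products, that is, $O(mk^{\omega-1}\mathrm{poly}(J))$ real operations.

## 3 Mixing Rates via the Volumetric Barrier

As in [1], all chains are lazy: they stay put with probability $1/2$. The initial position has law $\pi_0\le\Lambda\pi$. The *mixing time* is the number of iterations after which the law of $x$ is within $\epsilon<1$ of $\pi$ in total variation. Put
$$\ell=\ell_0+\log(m\Lambda/\epsilon),\qquad\lambda=1-\beta.$$
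The symbols $C,c$ denote absolute constants. We fix a small absolute constant $c_0$ first, and then a large one $\ell_0$.

**Theorem 1 (Mixing rate of discretized CRHMC).** *Let $f$ be linear, and suppose*
$$e^{-2\ell}\le h\le\frac{c_0}{k^{1/4}\ell},\qquad\sqrt k\,(h\ell/c_0)^3\le\lambda\le1.$$
*Then Algorithm 1 has mixing time*
$$O\Big(\frac{\lambda m\ell}{h^2}+\frac{k\ell^3}\lambda\Big).$$
*This is $O(m^{3/4}k^{1/2}\ell^3)$ for $h=c_0/(m^{1/4}\ell)$ and $\lambda=k^{1/2}m^{-3/4}$. It is $O(mk^{1/2}\ell^3)$ for $h=c_0/(k^{1/4}\ell)$ and $\beta=0$.*

**Theorem 2 (Mixing rate of ideal CRHMC).** *For every smooth convex $f$ on $\mathcal M$ and every $h>0$, ideal CRHMC has mixing time $O(k\ell^2+m\ell/h^2)$. For $h=\sqrt{m/k}$ this is $O(k\ell^2)$, with expected total integration time $O(\sqrt{mk}\,\ell^2)$.*

**Theorem 3 (Mixing rate of Taylor CRHMC).** *Let $f$ be linear and $h=\sqrt{m/k}$. For suitable $J=\Theta(\ell)$ and $h_0=\Theta(\ell^{-3})$, there is $T=O(k\ell^2)$ such that $T$ iterations of Taylor CRHMC have total variation error at most $\epsilon$. They use $O(\sqrt{mk}\,\ell^5)$ Taylor steps in expectation.*

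**Theorem 4 (Lower bound).** *Let $k\ge2$ and $m\ge3k$. There are a $k$-dimensional polytope with at most $m$ inequalities, and a $4$-warm start for its uniform distribution, with the following property. For every law of the duration $\tau$, ideal CRHMC needs $\Omega(k+m/\mathbb E\tau^2)$ iterations to reach error $1/4$. For fixed or exponential durations, it therefore needs total time $\Omega(\sqrt{mk})$.*

**Rare Events.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Pi)$, and $\|\cdot\|_n$ to $L^n(\Pi)$. Put
$$\delta=e^{-50\ell},\qquad\kappa=e^{10\ell},\qquad\epsilon_0=e^{-9\ell},\qquad\|F\|_*=\inf_{F=F_1+F_2}\big(\|F_1\|+\kappa\|F_2\|_1\big).$$
We will repeatedly use $\|F\|_*\le\|F\|$, together with
$$|\langle q,F\rangle|\le(\|q\|+\epsilon_0)\|F\|_*\ \text{ if }|q|\le2\Lambda,\qquad\|1_{\mathcal B}F\|_*\le\kappa\sqrt{\Pi(\mathcal B)}\,\|F\|.\tag{3.1}$$

### 3.1 The key inequality

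Let $\mathrm{div}_\pi Z=\mathrm{div}Z-\nabla f\cdot Z$. For $u\in C_c^\infty(\mathcal M)$ put
$$X=g^{-1}\nabla u,\qquad Lu=\mathrm{div}_\pi X,\qquad M=g^{1/2}\,DX\,g^{-1/2}.$$
Then $Bu=p\cdot X$ and $\|Bu\|^2=\mathbb E|X|^2=-\langle u,Lu\rangle$.

**Lemma 5.** *Let $f$ be smooth and convex.*

*(a) $\mathbb E\|M\|_F^2\le\|Lu\|^2$ and $\|Bu\|\le2\sqrt m\,\|Lu\|$.*

*(b) If $\mathbb E[F^2\mid x]\le|X|_\sigma^2$, then $\|F\|_*\le C\sqrt{k\ell}\,\|Lu\|$.*

*(c) $\mathbb E[B^2u\mid x]=Lu$ and $\|B^2u\|_*\le C\sqrt{k\ell}\,\|Lu\|$. Also $\|B^2u\|+\|\nabla Bu\|\le C\sqrt m\,\|Lu\|$, where $\nabla$ is the phase-space gradient in the local norms.*

*Proof.* Differentiating $gX=\nabla u$ gives $g\,DX=\nabla^2u-Dg[X]$, because $Dg=\nabla^3\phi$ is a symmetric tensor. Hence $M$ is symmetric and $\mathrm{tr}(DX)^2=\|M\|_F^2$. Put $\Gamma_2=\|M\|_F^2+\nabla^2f[X,X]\ge0$. Direct differentiation gives
$$\mathrm{div}_\pi(DX\,X)=\Gamma_2+\partial_XLu.$$
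For a smooth function $\Theta$, write $\nabla^2\Theta[X,X]=\partial_X\partial_X\Theta-\nabla\Theta\cdot DX\,X$ and integrate by parts:
$$\mathbb E\nabla^2\Theta[X,X]=-\mathbb E[Lu\,\partial_X\Theta]-\mathbb E[\nabla\Theta\cdot DX\,X]\tag{3.2}$$
$$\hphantom{\mathbb E\nabla^2\Theta[X,X]}=-2\,\mathbb E[Lu\,\partial_X\Theta]+\mathbb E\big[\Theta\,(\Gamma_2-(Lu)^2)\big].\tag{3.3}$$

(a) Taking $\Theta=1$ in (3.3) gives $\mathbb E\Gamma_2=\|Lu\|^2$. Taking $\Theta=\phi$ in (3.2), and using $|\nabla\phi|\le\sqrt m$, gives $\|Bu\|^2\le2\sqrt m\,\|Bu\|\,\|Lu\|$.

(b) Let $\theta$ be the positive multiple of $e^{-\psi/2k}$ whose median under $\pi$ is $1$. By (2.1),
$$-\nabla^2\theta[w,w]\ge\frac{\theta}{4k}|w|^2_\sigma,$$
so $\theta$ is strictly concave. By Prékopa's theorem, $t\mapsto\pi(\theta\ge t)$ is logconcave. It equals $1$ at $0$ and $1/2$ at $1$, so it is at least $2^{-t}$ for $t\le1$ and at most $2^{-t}$ for $t\ge1$. Hence $\Omega=\{\delta\le\theta\le1/\delta\}$ has $\pi(\Omega)\ge1-2\delta$.

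Now take
$$\Theta=j(\theta),\qquad j(t)=\log\frac{t+1/\delta}{t+\delta}\in[0,2\log\tfrac1\delta].$$
We have $j'<0$ and $j''\ge(j')^2$, and $t|j'(t)|\ge1/8$ on $[\delta,1/\delta]$. Thus
$$\nabla^2\Theta[X,X]\ge(\partial_X\Theta)^2+\frac{1_\Omega|X|_\sigma^2}{32k}.$$
Substitute this in (3.3), and use $-2Lu\,\partial_X\Theta\le(Lu)^2+(\partial_X\Theta)^2$. We obtain
$$\mathbb E\big[1_\Omega|X|_\sigma^2\big]\le32k\big(1+2\log\tfrac1\delta\big)\|Lu\|^2.$$
This bounds $\|1_\Omega F\|$. By (3.1) and (a), $\|1_{\Omega^c}F\|_*\le2\kappa\sqrt{2\delta m}\,\|Lu\|\le\|Lu\|$.

(c) Let $\xi=g^{-1/2}p$, which is standard Gaussian given $x$, and let $M'=g^{-1/2}Dg[X]g^{-1/2}$. Since $\nabla\psi\cdot X=\frac12\mathrm{tr}M'$,
$$B^2u=Lu+(\xi^\top M\xi-\mathrm{tr}M)+\tfrac12(\xi^\top M'\xi-\mathrm{tr}M').$$
By (2.1), the last two terms have conditional variances $2\|M\|_F^2$ and at most $2|X|_\sigma^2$. Also $\mathbb E[|\nabla Bu|^2\mid x]=\|M\|_F^2+|X|^2$. Apply (a) and (b). ∎

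The space $C_c^\infty$ is a core for $L$ (see the Appendix). So (a) shows that $-L$ has spectral gap at least $1/(4m)$. In particular, $L(C_c^\infty)$ is dense in the mean-zero functions of $x$.

### 3.2 Convergence rate of ideal CRHMC

We prove a statement that also covers Taylor steps. Put $F_u=B^2u-Bu/h$.

**Lemma 6.** *Let $(z,z')$ be a pair of random points, each with law $\Pi$. Suppose that*
$$\big|\mathbb E[\rho(x)F_u(z')]\big|\le\epsilon_0\|Lu\|\quad\text{for all }u\in C_c^\infty\text{ and all }|\rho|\le\Lambda.\tag{3.4}$$
*Then the lazy version of the kernel $K$ taking $x$ to $x'$ reaches error $\epsilon/2$ in $O(k\ell^2+m\ell/h^2)$ iterations.*

*Proof.* Let $1+\rho$ be the current density with respect to $\pi$. Then $\rho$ has mean zero and $|\rho|\le\Lambda$. Put $\mathcal D^2=\mathbb E(\rho(x')-\rho(x))^2$. Since $\mathbb E[F_u\mid x]=Lu$,
$$\langle\rho,Lu\rangle=\mathbb E[(\rho(x')-\rho(x))F_u(z')]+\mathbb E[\rho(x)F_u(z')].$$
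By Lemma 5, (3.1) and (3.4), the right side is at most
$$C\big(\sqrt{k\ell}\,(\mathcal D+\epsilon_0)+\sqrt m\,\mathcal D/h\big)\|Lu\|.$$
Letting $Lu\to\rho$ gives
$$\|\rho\|^2\le C(k\ell+m/h^2)\mathcal D^2+Ck\ell\epsilon_0^2.$$
One lazy step produces $\rho'=\frac12(\rho+K^*\rho)$, and
$$\|\rho'\|^2\le\tfrac12\|\rho\|^2+\tfrac12\langle\rho,K\rho\rangle=\|\rho\|^2-\tfrac14\mathcal D^2.$$
After $T$ steps, therefore, $\|\rho\|^2\le\Lambda e^{-cT/(k\ell+m/h^2)}+Ck\ell\epsilon_0^2$. The total variation error is at most $\frac12\|\rho\|$. ∎

*Proof of Theorem 2.* Take $z'=\varphi_\tau(z)$. Then
$$\mathbb E[F_u(z')\mid z]=\frac1h\int_0^\infty\frac d{dt}\Big(e^{-t/h}Bu(\varphi_tz)\Big)dt=-\frac{Bu(z)}h.$$
This is odd in $p$, so the left side of (3.4) vanishes. ∎

### 3.3 Convergence rate of discretized CRHMC

Assume the hypotheses of Theorem 1, which imply $\lambda\ge e^{-6\ell}$. The following estimate is proved in Section 4.2.

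**Lemma 7 (Midpoint steps).** *There is a set $G$ with $\Pi(G)\ge1-\delta$ such that, for $z\in G$, the curve $t\mapsto\Phi_t(z)$ is defined and $C^1$ on $[0,h]$. Along it,*
$$|H(\Phi_tz)-H(z)|\le\lambda/2,\qquad|\partial_t\Phi_t(z)-\mathcal X(\Phi_tz)|\le\min\{1,\lambda/h\}.$$
*Moreover, the solution of (2.2) satisfies $|y_i|\le Ch\sqrt{\ell\sigma_i}$ for all $i$.*

Let $R$ and $W$ be the Markov operators of the two steps of Algorithm 1. Both preserve $\Pi$, and $R^*=R$. The operator $WS$ is a Metropolis kernel for an involution, so it is self-adjoint, and $W^*=SWS$. Put
$$\gamma=h\ell\sqrt k+\lambda\sqrt m.$$

**Lemma 8.** *We have $\|(W-I)Bu\|_*\le C\gamma\|Lu\|$ and $\|(W-I)u\|_*\le Ch\|Bu\|$.*

*Proof.* Each $\Phi_t$ is injective and preserves volume, so by Lemma 7 it pushes $\Pi|_G$ to a measure at most $2\Pi$. Integrating along $t\mapsto\Phi_t(z)$ gives
$$\|1_G(F\circ\Phi_h-F)\|_*\le2h\|BF\|_*+2\min\{h,\lambda\}\|\nabla F\|.$$
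On $G$ we have $1-\mathrm{acc}\le\lambda/2$, so rejections contribute at most $\lambda\|F\|$ to $(W-I)F$. They contribute nothing if $F$ depends only on $x$. The complement of $G$ contributes at most $2\kappa\sqrt\delta\,\|F-\mathbb EF\|$.

For $F=Bu$, apply Lemma 5. For $F=u$, use $\|\nabla u\|=\|Bu\|$ and $\|u-\mathbb Eu\|\le2\sqrt m\,\|Bu\|$. ∎

The next lemma replaces the identity $\mathbb E[B^2u\mid x]=Lu$. It is a Bismut-type integration by parts, and needs no smoothness of $\rho$.

**Lemma 9.** *If $\rho$ depends only on $x$ and $|\rho|\le\Lambda$, then*
$$\big|\langle\rho,(W-I)Bu\rangle-h\langle\rho,Lu\rangle\big|\le C\gamma\big(\|(W-I)\rho\|+\epsilon_0\big)\|Lu\|.$$

*Proof.* Define $x'$ for every $z$ by (2.2) with the extended $\chi$, and extend $\rho$ by zero outside $\mathcal M$. Let $k(x,x')$ be the density of $x'$ given $x$. We compute its derivative in $x$ along $X$, with $x'$ fixed.

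Choose coordinates with $g(x)=I$, and put $\eta=A_xX$. Since $\partial_Xy=-(1+y)\circ\eta$, equation (2.2) gives
$$\partial_Xp=-X/h+Y,\qquad Y=\tfrac h2\nabla^2\psi\,X-\tfrac1hA_x^\top(\eta\circ\vartheta(y)),$$
where $\vartheta(y)=\chi(y)+(1+y)\chi'(y)-1$. Here $\vartheta(0)=0$ and $|\vartheta'|\le C$. The density $k$ is the Gaussian density of $p$ times $\det\partial_{x'}p$. Regarding $Y$ as a function of $p$, we get
$$\partial_X\log k=\frac{Bu}h+\Gamma,\qquad\Gamma=\tfrac12\big(p^\top Dg[X]p-\mathrm{tr}Dg[X]\big)+\big(\mathrm{div}_pY-p\cdot Y\big).$$

We next bound $\Gamma$. We have $\partial_py=hA_x(A_x^\top\mathrm{Diag}(\chi'(y))A_x)^{-1}$, and the inverse matrix has norm at most $2$. So $y_i$ is $2h\sqrt{\sigma_i}$-Lipschitz in $p$, and (A.1) gives $\|\partial_pY\|_F\le C|X|_\sigma$. By (2.1) and (A.3),
$$\mathbb E[\Gamma^2\mid x]\le C|X|_\sigma^2+Ch^{-2}\sum_i\eta_i^2\,\mathbb E[y_i^2\mid x].$$
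There are two cases.

- If $\Pi(G\mid x)\ge1/2$, then Lemma 7 and $\mathrm{Var}(y_i\mid x)\le4h^2\sigma_i$ give $\mathbb E[y_i^2\mid x]\le Ch^2\ell\sigma_i$. By Lemma 5(b), these $x$ contribute at most $C\ell\sqrt k\,\|Lu\|$ to $\|\Gamma\|_*$.
- The other $x$ have measure at most $2\delta$. For them, $\|y\|_2\le2h|p-\frac h2\nabla V|$ gives $\mathbb E[\Gamma^2\mid x]\le C(k+|\alpha|^2)|X|^2$. Lemma 11 below gives $\|\,|\alpha|\,\|_4\le C\sqrt k$. By Hölder's inequality, they contribute at most $C\kappa\delta^{1/4}\sqrt{km}\,\|Lu\|\le\|Lu\|$.

Thus $\|\Gamma\|_*\le C\ell\sqrt k\,\|Lu\|$.

Let $D=\rho(x')-\rho(x)$. The function $x\mapsto\int k(x,x')\rho(x')\,dx'$ is smooth, and $\partial_X\log k$ has conditional mean zero. Integrating this function by parts against $Lu$ gives
$$h\langle\rho,Lu\rangle=-\langle D,\ Bu+hLu+h\Gamma\rangle.$$
Also $\langle\rho,(W-I)Bu\rangle=-\langle(W-I)\rho,Bu\rangle$, because $W^*=SWS$ and $Bu$ is odd in $p$. The difference to be bounded is therefore
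$$\langle D-(W-I)\rho,\,Bu\rangle+h\langle D,\,Lu+\Gamma\rangle.$$
On $G$ we have $(W-I)\rho=\mathrm{acc}\cdot D$ with $\mathrm{acc}\ge1-\lambda/2$. Hence
$$\|D\|\le2\|(W-I)\rho\|+\epsilon_0,\qquad\|D-(W-I)\rho\|\le\lambda\big(\|(W-I)\rho\|+\epsilon_0\big).$$
Lemma 5(a) and (3.1) finish the proof. ∎

By approximation, Lemmas 8 and 9 hold for $u$ in the domain of $L$. The second bound of Lemma 8 holds in the domain of $(-L)^{1/2}$.

*Proof of Theorem 1.* Let $1+q$ be the current density with respect to $\Pi$, so $|q|\le\Lambda$. Write $\rho=\mathbb E[q\mid x]$ and $q^\perp=q-\rho$. The next iterate is $q+d$, where $d=\frac12(W^*R-I)q$.

The refreshment satisfies $\|Rq\|^2\le\|\rho\|^2+\beta\|q^\perp\|^2$. The parallelogram law then gives
$$\|q+d\|^2\le\|q\|^2-\tfrac\lambda2\|q^\perp\|^2-\|d\|^2.\tag{3.5}$$
Moreover,
$$\|(W-I)\rho\|=\|(W^*R-I)\rho\|\le2\|d\|+2\|q^\perp\|.\tag{3.6}$$

Define $\mathcal Kq=Bu$ with $u=(-L)^{-1}\rho$. By Lemma 5(a), $\|\mathcal K\|\le2\sqrt m$. We track
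$$\Psi(q)=\|q\|^2+\varepsilon\langle q,\mathcal Kq\rangle,\qquad\varepsilon=c\lambda h/\gamma^2.$$
Since $\gamma^2\ge\lambda h\sqrt m$, a small $c$ ensures $\frac12\|q\|^2\le\Psi(q)\le\frac32\|q\|^2$. The increment of $\langle q,\mathcal Kq\rangle$ has three terms.

*First term.* Since $RBu=\sqrt\beta\,Bu$,
$$2\langle d,\mathcal Kq\rangle=\langle\rho,(W-I)Bu\rangle+\langle Rq^\perp,(W-I)Bu\rangle-(1-\sqrt\beta)\langle q^\perp,Bu\rangle.$$
Lemmas 8 and 9, with (3.6) and $Lu=-\rho$, give
$$2\langle d,\mathcal Kq\rangle\le-h\|\rho\|^2+C\gamma\|\rho\|\big(\|q^\perp\|+\|d\|+\epsilon_0\big).$$

*Second term.* The operator $B(-L)^{-1/2}$ maps mean-zero functions of $x$ isometrically to functions of conditional mean zero. So $u_1=\mathcal K^*q$ is a function of $x$ with $\|Bu_1\|\le\|q^\perp\|$. By Lemma 8,
$$2\langle q,\mathcal Kd\rangle=\langle(W-I)u_1,Rq\rangle\le Ch\|q^\perp\|\big(\|q\|+\epsilon_0\big).$$

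*Third term.* We have $\langle d,\mathcal Kd\rangle\le2\sqrt m\,\|d\|^2$.

By Young's inequality and $h\le\gamma$, the three terms sum to at most
$$-\frac h4\|\rho\|^2+\frac{C\gamma^2}h\big(\|q^\perp\|^2+\|d\|^2+\epsilon_0^2\big)+2\sqrt m\,\|d\|^2.$$
Multiply by $\varepsilon$ and add (3.5). For small $c$, and since $\varepsilon h\le\lambda$,
$$\Psi(q+d)\le\Psi(q)-\tfrac\lambda4\|q^\perp\|^2-\tfrac{\varepsilon h}4\|\rho\|^2+\lambda\epsilon_0^2\le\big(1-\tfrac{\varepsilon h}6\big)\Psi(q)+\lambda\epsilon_0^2.$$
After $T$ iterations,
$$\|q\|^2\le3\Lambda e^{-\varepsilon hT/6}+C\epsilon_0^2\gamma^2/h^2.$$
The last term is at most $e^{-12\ell}$, and $1/(\varepsilon h)=O(\lambda m/h^2+k\ell^2/\lambda)$. This proves the theorem. ∎

### 3.4 Convergence rate of Taylor CRHMC

Let $J$ be the least odd integer with $J\ge100\ell$. The following estimate is proved in Section 4.3.

**Lemma 10 (Taylor steps).** *There are $h_0=\Theta(\ell^{-3})$ and a set $G_0$ with $\Pi(G_0)\ge1-\delta$ such that, for $0\le t\le h_0$:*

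- *$\hat\varphi_t$ pushes $\Pi|_{G_0}$ to a measure at most $(1+\delta)\Pi$;*
- *$|\partial_t\hat\varphi_t(z)-\mathcal X(\hat\varphi_tz)|\le\delta$ for $z\in G_0$.*

*Proof of Theorem 3.* Let $\hat z_t$ be the numerical path from $z$, and put $t_1=h\log\frac1\delta$. Let $G_1$ be the set of $z$ for which every step begun by time $t_1$ starts in $G_0$. There are at most $e^{2\ell}$ such steps.

Put $\delta_1=e^{3\ell}\delta$. By induction on the steps, $z\mapsto\hat z_t$ pushes $\Pi|_{G_1}$ to at most $(1+\delta_1)\Pi$ for each $t\le t_1$. By a union bound over the first step that starts outside $G_0$, the event $\{z\in G_1,\ \tau\le t_1\}$ has probability at least $1-\delta_1$.

Restrict the law of $(z,\hat z_\tau)$ to this event and divide it by $1+\delta_1$. Both marginals are now at most $\Pi$. Adding the normalized product of their deficits, of mass at most $2\delta_1$, gives a coupling $(z,z')$ of $\Pi$ with itself.

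We check (3.4). The added mass contributes at most $\Lambda\sqrt{2\delta_1}\,\|F_u\|$. For $z\in G_1$,
$$\int_0^{t_1}\frac{e^{-t/h}}hF_u(\hat z_t)\,dt=\frac{\delta\,Bu(\hat z_{t_1})-Bu(z)}h+O\Big(\delta\int_0^{t_1}\frac{e^{-t/h}}h|\nabla Bu|(\hat z_t)\,dt\Big).$$
Multiply by $\rho(x)$ and integrate over $G_1$. Using $\langle\rho,Bu\rangle=0$, $h\ge1$ and Lemma 5, the total is at most $C\Lambda\sqrt{m\delta_1}\,\|Lu\|\le\epsilon_0\|Lu\|$.

By Lemma 6, the coupled kernel reaches error $\epsilon/2$ in $T=O(k\ell^2)$ iterations. Averaged over $\pi$, it differs from the algorithm by at most $2\delta_1$ in total variation, and its iterates stay $\Lambda$-warm. So the two laws differ by at most $2T\Lambda\delta_1\le\epsilon/2$ after $T$ iterations. Each iteration uses at most $1+h/h_0$ steps in expectation. ∎

### 3.5 Lower bound

*Proof of Theorem 4.* Take the cube $(0,1)^k$ with coordinates $x_0,\dots,x_{k-1}$, and add the redundant inequalities $x_0+x_j>-1$ for $j\ge1$. Repeat every inequality $N=\lfloor m/(3k-1)\rfloor$ times. Put
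$$c_j=x_j^{-2}+(1-x_j)^{-2}\ge8,\qquad d_j=(1+x_0+x_j)^{-2}\in[\tfrac19,1].$$
Taking a Schur complement,
$$\det g=N^k\,\mathcal S\prod_{j\ge1}(c_j+d_j),\qquad(g^{-1})_{00}=\frac1{N\mathcal S},\qquad\mathcal S=c_0+\sum_{j\ge1}\frac{c_jd_j}{c_j+d_j},$$
where in this proof $c_0$ is the quantity just defined. We have $k/10\le\mathcal S\le c_0+k$, so $\log\mathcal S$ has bounded variance.

Let $\Upsilon(x_0)=\frac12\mathbb E[\log(c_1+d_1)\mid x_0]$. Differentiating under the integral shows $\Upsilon'\le-c$ on $(0,1)$. By independence of the coordinates,
$$\psi=\text{const}+(k-1)\Upsilon(x_0)+\mathcal R,\qquad\|\mathcal R\|\le C\sqrt k.$$

Consider a stationary step from $x$ to $x'$. By conservation of energy, $\psi(x')-\psi(x)$ is a difference of two kinetic energies, each of mean $k/2$ and variance $k/2$. Hence $\mathbb E(x_0'-x_0)^2\le C/k$. Since $\mathbb E\dot x_0^2\le10/(Nk)$ at all times, we also have $\mathbb E(x_0'-x_0)^2\le C\,\mathbb E\tau^2/m$.

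The chain is reversible, and $1-t^T\le T(1-t)$ on $[-1,1]$. By the spectral theorem, the stationary mean squared displacement of $x_0$ after $T$ iterations is at most $CT\min\{1/k,\mathbb E\tau^2/m\}$.

Start from $\pi$ conditioned on $x_0<1/4$. By Markov's inequality, the probability that $x_0>1/2$ after $T$ iterations is at most $64$ times this bound. Error $1/4$ requires that probability to be at least $1/4$. ∎

## 4 Deferred Proofs

### 4.1 Local estimates

Let $s_v=A_xv$, and let $a=\ddot x=-g^{-1}(\nabla V+\frac12Dg[v,v])$ be the acceleration. Define
$$N(z)=\max\Big\{1,\ \max_i\frac{|s_{v,i}|}{\sqrt{\sigma_i}},\ \Big(\frac{|\alpha|}{\sqrt k}\Big)^{1/2},\ \|A_xa\|_\infty^{1/2}\Big\}.$$

**Lemma 11.** *For even $n\ge2$, $\|\,|\alpha|\,\|_n\le2\sqrt k+n$. For $n\ge2+\log m$, we have $\|(A_xa)_i\|_n\le Cn$ and $\|N\|_n\le C\sqrt n$.*

*Proof.* We may take $n$ even. We use $\mathbb E\,\mathrm{div}_\pi Z=0$ for smooth fields with $|Z|$ and $\mathrm{div}_\pi Z$ bounded. This holds because the flux of $Z$ through a shrunken copy of facet $i$ is $O(s_i)$. Note that $|\alpha|$ is bounded on $\mathcal M$.

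For $Z=g^{-1}\alpha$ we have $\mathrm{div}_\pi Z=2\sigma^\top A_xZ-|\alpha|^2$ and $\partial_Z|\alpha|^2\le2|\alpha|^3$. The field $|\alpha|^{n-2}Z$ then gives
$$\mathbb E|\alpha|^n\le(2\sqrt k+n)\,\mathbb E|\alpha|^{n-1},$$
which proves the first claim.

Next write
$$A_xa=\mu+P(s_v^2-\sigma),\qquad\mu=-A_xg^{-1}(2\nabla\psi+\alpha).$$
Each entry of $P(s_v^2-\sigma)$ is a centered Gaussian quadratic form of variance at most $2$, so its $L^n$ norm is at most $Cn$.

To bound $\mu$, let $Y_i=g^{-1}A_x^\top e_i$. Then $|Y_i|\le1$ and $\mathrm{div}_\pi Y_i=\mu_i-\sigma_i$. For any vector $Y$,
$$\partial_Y\mu=(2P-I)(A_xY\circ\mu)-2A_xg^{-1}\nabla^2\psi\,Y,$$
so $|\partial_{Y_i}\mu_i|\le\|\mu\|_\infty+6$. The field $\mu_i^{n-1}Y_i$ gives
$$\mathbb E\mu_i^n\le\mathbb E|\mu_i|^{n-1}+n\,\mathbb E\big[\mu_i^{n-2}(\|\mu\|_\infty+6)\big].$$
Put $\bar\mu=\max_i\|\mu_i\|_n$. Hölder's inequality and $m^{1/n}\le e$ yield $\bar\mu^2\le\bar\mu+n(e\bar\mu+6)$, so $\bar\mu\le Cn$.

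Finally, each $s_{v,i}/\sqrt{\sigma_i}$ is standard Gaussian, and taking a maximum over $i$ costs a factor $m^{1/n}\le e$. ∎

**Charts.** Fix a point of $\mathcal M$ and $r\ge1$. Change coordinates and rescale the rows so that the point is $0$, $s(0)=\mathbf 1$ and $A^\top A=I$. Then replace $(t,p,V)$ by $(rt,p/r,V/r^2)$. This preserves the form of $\mathcal X$ and $\Xi_t$, and divides $H$ and $a$ by $r^2$. We call the result the *$r$-chart*. In it, $|\cdot|$ is the Euclidean norm, and we write $\|w\|_\infty$ for $\max_i|(Aw)_i|\le|w|$.

For complex $x$ with $\|x\|_\infty\le1/4$ we have $\|g(x)-I\|\le7/9$. So $g$, $g^{-1}$ and $P$ are holomorphic and bounded there, and $|\sigma_i(x)|\le C\sigma_i(0)$. The formulas in the Appendix give
$$|\nabla\psi|\le C\sqrt k,\qquad\|\nabla^2V\|\le C,$$
$$|Dg[w_1,w_2]|\le C\|w_1\|_\infty|w_2|,\qquad|D^2g[w_1,w_2,w_3]|\le C\|w_1\|_\infty\|w_2\|_\infty|w_3|.\tag{4.1}$$
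Differentiating $gv=p$ now shows that
$$\|D\mathcal X(z)\|\le C\quad\text{whenever }\|x\|_\infty\le\tfrac14\text{ and }\|v\|_\infty=O(1).\tag{4.2}$$
In particular, $v$ is Lipschitz in $z$ there, so its bound persists on a ball of constant radius.

### 4.2 Proof of Lemma 7

We identify $\zeta=(\bar x,w)$ with the phase point $\Xi_0(\zeta)=(\bar x,g(\bar x)w)$. The curve $t\mapsto\Xi_t\zeta$ has tangent $\mathcal X(\Xi_0\zeta)$ at $t=0$.

Let $Q(\zeta)$ be the coefficient of $t^3$ in $H(\Xi_t\zeta)$. Passing to the $r$-chart divides $Q$ by $r^5$. Since $\Xi_{-t}(\bar x,-w)=S\,\Xi_t(\bar x,w)$, the function $Q$ is odd in $w$.

**Step 1: regular points.** Call $\zeta$ *regular* in a chart if
$$\|\bar x\|_\infty\le\tfrac16,\qquad\|w\|_\infty+\|a\|_\infty=O(1),\qquad|w|+|\nabla V(\bar x)|=O(\sqrt k).$$
Differentiating $ga=-\nabla V-\frac12Dg[w,w]$ and using (4.1) shows that $a$ is $C$-Lipschitz on regular points. So if also $\|\bar x\|_\infty\le1/8$, regularity persists, with larger constants, on a ball of constant radius.

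Fix a regular $\zeta$, and let $t$ be complex with $|t|\le c$. By (4.1), $\|D\Xi_t\|\le C$ and $|\dot\Xi_t|\le C\sqrt k$, where the dot differentiates in $t$. The same holds on a complex ball of constant radius around $\zeta$. By Cauchy's estimate, $D\Xi_t$ is $C$-Lipschitz in $(t,\zeta)$. The matrix $D\Xi_0$ is block triangular with bounded inverse, so $\|(D\Xi_t)^{-1}\|\le C$ after decreasing $c$.

The function $H(\Xi_t\zeta)-H(\Xi_0\zeta)$ is $O(k)$ on the disc and has no linear term. Hence
$$H(\Xi_t\zeta)-H(\Xi_{-t}\zeta)=2t^3Q(\zeta)+O(|t|^5k).\tag{4.3}$$

Let $v_t$ be the velocity at $\Xi_t\zeta$, and put $e_t=v_t-w-ta$. Then $|v_t|\le C\sqrt k$, and $e_t$ vanishes to second order, so $|e_t|\le C|t|^2\sqrt k$. Write
$$Dg[v_t,v_t]=Dg[w+ta,\,2v_t-w-ta]+Dg[e_t,e_t].$$
By (4.1), this gives a decomposition into holomorphic functions of $t$,
$$\mathcal X(\Xi_t\zeta)=\mathcal Y_t+\mathcal R_t,\qquad|\mathcal Y_t|\le C\sqrt k,\quad|\mathcal R_t|\le C|t|^4k.\tag{4.4}$$
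Now $\nabla_\zeta(H\circ\Xi_t)=D\Xi_t^\top\nabla H(\Xi_t\zeta)$, and $\nabla H$ is a rotation of $\mathcal X$. The term $\mathcal R_t$ does not affect the coefficient of $t^3$. Cauchy's estimate therefore gives
$$|\nabla Q(\zeta)|\le C\sqrt k.\tag{4.5}$$

Implicit differentiation of $\Xi_{-t}\zeta=z$ shows that the derivative of $\Phi$ in its step size, at step size $2t$, is
$$\mathcal Z_t=\tfrac12\big(\dot\Xi_t+D\Xi_t(D\Xi_{-t})^{-1}\dot\Xi_{-t}\big)(\zeta).$$
This is holomorphic in $t$ and $O(\sqrt k)$. Both $\mathcal Z_t$ and $\mathcal X(\Xi_t\zeta)$ expand as $\mathcal X+t\,D\mathcal X\,\mathcal X+\cdots$ at $\Xi_0\zeta$. So $\mathcal Z_t-\mathcal Y_t$ vanishes to second order, and (4.4) gives
$$|\mathcal Z_t-\mathcal X(\Xi_t\zeta)|\le C\big(|t|^2\sqrt k+|t|^4k\big).\tag{4.6}$$

**Step 2: the set $G$.** Every $z$ is regular in the $N(z)$-chart at its own position. Undoing the scaling in (4.5) gives $|\nabla_wQ|\le C\sqrt k\,N^4$ everywhere. Since $Q$ is odd in $w$, (A.2) and Lemma 11 give $\|Q\|_n\le C\sqrt k\,n^{5/2}$ for $n\ge2+\log m$.

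Take $n=60\ell$. By Markov's inequality, for a suitable $r=C\sqrt\ell$, the set
$$\{N\le r,\ |Q|\le\sqrt k\,r^5\}$$
has probability at least $1-2e^{-60\ell}$. Let $G$ consist of the $z$ for which $\varphi_t(z)$ lies in this set at all times $t=jh/\lceil e^\ell\rceil$ in $[0,h]$. By stationarity, $\Pi(G)\ge1-\delta$.

**Step 3: comparison with the flow.** Fix $z\in G$ and use the $r$-chart at $x$. Time now runs over $[0,rh]$, and $(rh)^2\sqrt k\le Cc_0^2$.

While the exact trajectory $\hat\zeta_t=(x_t,\dot x_t)$ is regular, its speed is $O(\sqrt k)$. So it moves by $O(\sqrt k\,e^{-\ell})$ between grid times, and $\|x_t\|_\infty\le Crh<1/8$. Induction over the grid, with (4.5), shows that it stays regular and satisfies
$$|(A\dot x_t)_i|\le C\sqrt{\sigma_i},\qquad|Q(\hat\zeta_t)|\le C\sqrt k.$$

Let $t\le rh/2$. The curves $t'\mapsto\Xi_{-t'}\hat\zeta_t$ and $t'\mapsto\varphi_{t-t'}(z)$ agree to first order at $t'=0$. Their second derivatives are $O(\sqrt k)$, by Cauchy's estimate and (4.2). Thus $|\Xi_{-t}\hat\zeta_t-z|\le Ct^2\sqrt k$.

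By Step 1 and the contraction principle, $\Xi_{-t}\zeta_t=z$ has a solution with
$$|\zeta_t-\hat\zeta_t|\le Ct^2\sqrt k.$$
For small $c_0$ it is regular and admissible, so it defines $\Phi_{2t}(z)$. It is $C^1$ in $t$ by uniqueness and the implicit function theorem. Its velocity satisfies $|(Aw)_i|\le C\sqrt{\sigma_i}$, and (4.5) gives $|Q(\zeta_t)|\le C\sqrt k$.

Apply (4.3) and (4.6), and undo the scaling. The energy error is at most $C\sqrt k\,r^5h^3$, the derivative error is at most $C\sqrt k\,r^4h^2$, and $|y_i|\le Crh\sqrt{\sigma_i}$. The hypotheses of Theorem 1 give the stated bounds when $c_0$ is small. ∎

### 4.3 Proof of Lemma 10

We first show that typical trajectories have small Taylor coefficients in every slack. For the exact trajectory from $z$, put
$$Z_i=\frac1{i!}A_x\,x^{(i+1)}(0)\in\mathbb R^m.$$
Thus $Z_0=s_v$ and $Z_1=A_xa$. Entrywise,
$$BZ_i=(i+1)Z_{i+1}-Z_0Z_i.\tag{4.7}$$
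By time reversal, $Z_i$ is odd in $p$ when $i$ is even. Each $Z_i$ is a polynomial in the entries of $s_v$, $P$ and $A_xg^{-1}\alpha$, since $B$ preserves such polynomials. So all its moments are finite.

Let $n=J^2$. For a large absolute constant $C_1$, define
$$U(z)=\max\Big\{16JC_1n,\ \ 16\|Z_0\|_\infty,\ \ \max_{1\le i\le J}\big(\|Z_i\|_\infty/(C_1n)\big)^{1/i}\Big\},\qquad\bar U=\|U\|_n,$$
where $\|Z_i\|_\infty$ is the largest entry in absolute value.

**Step 1: sensitivity to the momentum.** Work in an $r$-chart at $x$ with $r\ge U(z)$. Let $\hat v(t)$ be the degree-$J$ Taylor polynomial of $\dot x(t)$. Put $\hat x=\int_0^t\hat v$ and $\hat z=(\hat x,g(\hat x)\hat v)$. For complex $|t|\le1$, both $\|\hat v\|_\infty$ and $\|\hat x\|_\infty$ are at most $1/8$.

Consider the linear equation
$$\tfrac d{dt}(\xi,\varpi)=D\mathcal X(\hat z(t))(\xi,\varpi),\qquad\xi(0)=0,\quad|\varpi(0)|=1.$$
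By (4.2), its solution and $\dot\xi$ are bounded by $C$ on this disc. Its coefficient matrix agrees through degree $J$ with that of the true variational equation, so the two solutions agree through degree $J+1$.

The same is true of $\dot\xi=g^{-1}(\varpi-Dg[v,\xi])$, because $\hat x$ is correct through degree $J+1$ and $\xi(0)=0$. Take $r=U(z)$, apply Cauchy's estimate and undo the scaling. Every entry of $Z_i$ then satisfies
$$|\nabla_pZ_i|\le CU^i\qquad(i\le J+1).\tag{4.8}$$

**Step 2: moments.** All bounds in this step are for a single entry, and their constants do not depend on $C_1$. For even $i$ with $2\le i\le J+1$, oddness, (4.8) and (A.2) give
$$\|Z_i\|_{n/i}\le C\sqrt n\,\bar U^i.$$
For odd $i$ with $3\le i\le J$, put $q=n/i$. Stationarity gives $\mathbb E\,B(Z_{i-1}Z_i|Z_i|^{q-2})=0$. By (4.7), this reads
$$i\,\mathbb E|Z_i|^q=q\,\mathbb E\big[Z_0Z_{i-1}Z_i|Z_i|^{q-2}\big]-(q-1)(i+1)\,\mathbb E\big[Z_{i-1}Z_{i+1}|Z_i|^{q-2}\big].$$
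By Hölder's inequality,
$$\|Z_i\|_q^2\le q\|Z_0\|_n\|Z_{i-1}\|_{n/(i-1)}\|Z_i\|_q+2q\|Z_{i-1}\|_{n/(i-1)}\|Z_{i+1}\|_{n/(i+1)}.$$
Since $\|Z_0\|_n\le C\sqrt n$ and $\bar U\ge n$, we get $\|Z_i\|_{n/i}\le Cn\bar U^i$. Lemma 11 gives this for $i=1$ as well.

Choose $C_1\ge eC$ and sum over all entries and all $i\le J$:
$$\bar U^n\le(16JC_1n)^n+m(C\sqrt n)^n+Jme^{-J}\bar U^n.$$
As $Jme^{-J}\le1/2$, we conclude that $\bar U=O(J^3)$. For a suitable $r=C\ell^3$, the set $G_0=\{U\le r\}$ therefore has probability at least $1-e^{-n}\ge1-\delta$.

**Step 3: holomorphic extension.** Fix $z\in G_0$ and use the $r$-chart at $x$. The defect $\frac d{dt}\hat z-\mathcal X(\hat z)$ vanishes to order $J$ at $0$. By (4.1) and Cauchy's estimate, it is $O(\sqrt m)$ for $|t|\le1/2$; the constant term $\alpha$ cancels on subtracting the value at $0$. So it is $O(\sqrt m\,2^{-J})$ for $|t|\le1/4$.

Apply (4.2) and Grönwall's inequality along rays. The flow $\varphi_t(z')$ is holomorphic for $|t|<1/4$ and $z'$ in a complex ball of constant radius around $z$. It stays within a small constant of $\hat z(t)$, where $|\mathcal X|\le C\sqrt m$.

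Take $h_0=1/(16r)$, which is $1/16$ in the chart. For $0\le t\le1/16$, Cauchy's estimate bounds $\hat\varphi_t-\varphi_t$ and its time derivative by $C\sqrt m\,2^{-J}$ on the ball. With (4.2), this proves the derivative bound. It also shows that $\hat\varphi_t$ changes the unscaled energy by $O(r^2m2^{-J})$.

Running the flow backward shows that $\varphi_{-t}\circ\hat\varphi_t$ is within $C\sqrt m\,2^{-J}$ of the identity on a smaller ball. By Cauchy's estimate, the same holds for its derivative on a ball of half that radius. There $\hat\varphi_t$ is injective, with Jacobian $1+O(k\sqrt m\,2^{-J})$.

Finally, suppose two points of $G_0$ have the same image $z^*$. Both lie within $C\sqrt m\,2^{-J}$ of $\varphi_{-t}(z^*)$ in their own charts. The two charts then have equivalent norms, so each point lies in the other's ball, and they coincide. Thus $\hat\varphi_t$ is injective on $G_0$. Since $2^{-J}\le e^{-69\ell}$, the Jacobian and energy bounds give the factor $1+\delta$. ∎

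## Appendix: Notation and Standard Facts

The symbol $\circ$ denotes the entrywise product, and $\omega$ is the exponent of matrix multiplication. We write $Dg[w]$ for the directional derivative of $g$, and $Dg[w_1,w_2]=Dg[w_1]w_2$.

**Barrier calculus** [14, 3]. With $\Sigma=\mathrm{Diag}(\sigma)$,
$$Dg[w]=-2A_x^\top\mathrm{Diag}(A_xw)A_x,\qquad\nabla\psi=-A_x^\top\sigma,\qquad\nabla^2\psi=A_x^\top(3\Sigma-2P\circ P)A_x.$$
Moreover, $0\preceq P\circ P\preceq\Sigma\preceq I$, $\sum_i\sigma_i=k$ and $|(A_xw)_i|\le\sqrt{\sigma_i}\,|w|$. For $\eta\in\mathbb R^m$,
$$\|g^{-1/2}A_x^\top\mathrm{Diag}(\eta)A_xg^{-1/2}\|_F^2=\eta^\top(P\circ P)\eta\le\sum_i\sigma_i\eta_i^2.\tag{A.1}$$

**Gaussian inequalities** [18, 19]. Let $\xi$ be standard Gaussian. For a smooth function $F$, a smooth vector field $Y$ and $n\ge2$,
$$\|F-\mathbb EF\|_n\le C\sqrt n\,\big\||\nabla F|\big\|_n,\tag{A.2}$$
$$\mathbb E(\mathrm{div}Y-\xi\cdot Y)^2\le\mathbb E|Y|^2+\mathbb E\|DY\|_F^2.\tag{A.3}$$
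For $n=2$, (A.2) holds with $1$ in place of $C\sqrt n$. For symmetric $M$, the variable $\xi^\top M\xi-\mathrm{tr}M$ has variance $2\|M\|_F^2$ and $L^n$ norm at most $Cn\|M\|_F$.

**Self-adjointness** [18]. On a complete connected Riemannian manifold with a smooth positive probability density, the weighted Laplacian is essentially self-adjoint on $C_c^\infty$, and its kernel consists of the constants. The metric $g$ is complete because $|\nabla\log s_i|\le1$ for every $i$.

**Prékopa's theorem.** Marginals of logconcave functions are logconcave.
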